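# Duration-Differentiated Services under Time-Varying Prices and Uncertain Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duration-differentiated load needs power for a given number of slots and accepts any choice of slots. Nayyar, Negrete-Pincetic, Poolla and Varaiya showed that, at a constant real-time price, such loads can be served causally at the cost an oracle would pay. They left time-varying prices open. We allow arbitrary supply and arbitrary prices in a known non-negative interval. For divisible loads with a common deadline, we give a causal policy whose regret has a closed-form bound that vanishes at constant price. When the loads also arrive together, this bound is within a factor $4/e$ of the minimax regret. It equals the minimax regret if, in addition, the durations are equal and the smaller of duration and slack divides the horizon. For the original on/off model, the bound holds up to a term independent of the number of loads. In that model we also find the exact minimax expected regret of every demand profile under two price levels.

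We then study their forward market with finitely many supply scenarios and heterogeneous concave utilities. An efficient competitive equilibrium exists if day-ahead energy is unavailable or no cheaper than real-time energy, or if the scenarios are totally ordered. In general it need not exist, even for identical consumers.

## I. Introduction

Wind and solar output cannot be scheduled, but much electricity consumption can. A vehicle that needs three hours of charging overnight is indifferent to which three it receives. Nayyar, Negrete-Pincetic, Poolla and Varaiya [1] proposed to trade this flexibility through *duration-differentiated* (DD) services. The supplier promises each load a number of slots, uses free renewable power when it can, and buys the remainder.

The central operational result of [1], its Theorem 3, says that foresight has no value to this supplier. A causal policy based on Least Laxity First (LLF) pays exactly what an oracle pays. The result assumes that energy costs the same in every slot, and the same authors asked for an analogue with time-varying prices [2, Remark 6]. Their policy postpones every purchase, so it performs badly when prices rise.

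The market result of [1], its Theorem 6, assumes identical consumers and a supplier who treats its forecast as certain. The concluding section of [1] asks whether an efficient equilibrium survives when the supplier accounts for uncertainty, and calls for heterogeneous consumers. We address both questions.

### A. Prior Work

*Constant prices.* The equality of causal and oracle cost extends to rate-constrained services [2]. Corresponding results hold for heterogeneous storage fleets [4], [5]. The adequacy test has been extended to several deadlines and arrival times [6], [7].

*Time-varying prices.* A single load of duration one, without renewable supply, is the one-way trading problem [8]. Its minimax regret over $T$ slots with prices in $[0,1]$ is $(1-1/T)^T$ [9], a constant that appears earlier in the prophet inequality of Hill and Kertz [10]. Competitive ratios are known for many variants with inventory constraints, rate limits or peak charges [11], [12], [13]. We know of no earlier sharp regret bound for rate-limited loads that share an unknown free supply.

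*Markets.* With known supply and a continuum of consumers, an efficient equilibrium exists for general utilities [3]. With uncertain supply, [2] optimizes the supplier's portfolio at given prices and leaves equilibrium open.

### B. Main Contributions

Our first results, in Section III, extend [1, Theorem 3] to time-varying prices. Theorem 1 bounds the regret by a sum of explicit terms, one for each load. Theorem 2 gives lower bounds for loads with a common window, and identifies cases in which the two bounds coincide. Theorem 3 solves the model of [1] exactly for two price levels.

The policy combines LLF with the threat-based rule of [8], [11], which trades just enough to keep pace with the oracle. Each load keeps a list of the best prices seen so far, much as advertisers keep their best impressions in [14]. The new ingredients are the coupling of these lists to a shadow LLF schedule, and a finite-horizon budget inequality for the coupled rule (Lemma 2).

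Our second results, in Section IV, concern finitely many consumers with concave utilities. Theorem 4 gives conditions for an exact equilibrium, an approximate equilibrium in general, and counterexamples. As in [3], the prices are multipliers of tail-energy constraints. We round by a common shift, a standard device of discrete convex analysis [15], [16]. Proofs are in the Appendix.

*Notation.* We write $x^+=\max(x,0)$, $[T]=\{1,\dots,T\}$, $p(S)=\sum_{t\in S}p_t$ and $|\mathbf y|=\sum_t y_t$. The sum of the $q$ largest entries of $\mathbf u$ is $\mathrm{Top}_q(\mathbf u)$.

## II. Problem Statement

### A. Serving loads at time-varying prices

There are $N$ loads. Load $i$ has a rating $m_i>0$, a window $W_i=\{t_i,\dots,T\}$ of $T_i$ slots, and an integer duration $0\le h_i\le T_i$. An *allocation* consists of numbers $A(i,t)\in[0,1]$ that vanish outside $W_i$ and satisfy $\sum_tA(i,t)=h_i$. Its cost is
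$$\sum_t c_t(x_t-p_t)^+,\qquad x_t=\sum_i m_iA(i,t).$$
Here $p_t\ge0$ is the free supply and $c_t\in[\underline c,\bar c]$ is the price. The bounds $0\le\underline c\le\bar c$ are known, and $\bar c>0$.

A *causal* policy learns $(p_t,c_t)$ at the start of slot $t$ and learns of each load by its arrival. Its *regret* is the supremum, over supply and price sequences, of its expected cost minus the least cost of any allocation.

**Problem 1.** Find the least regret $\mathcal R^*$ of a causal, possibly randomized, policy.

The *basic model* of [1] has $m_i=1$, $W_i=[T]$, integer supply, and on/off allocations $A(i,t)\in\{0,1\}$. For this model define
$$D_t(\mathbf h)=\sum_i(h_i-t+1)^+,\qquad \sigma(\mathbf D,\mathbf p)=\max_{S\subseteq[T]}\{D_{T+1-|S|}-p(S)\},\tag{1}$$
with $D_{T+1}=0$. Every allocation, on/off or not, has $x(S)\ge D_{T+1-|S|}$. It therefore buys at least $\sigma(\mathbf D,\mathbf p)$ units. We will use the following known converse.

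**Fact 1** ([1, Theorem 3]). In the basic model, a deterministic causal on/off policy achieves $\sum_t(x_t-p_t)^+=\sigma(\mathbf D,\mathbf p)$ for every supply profile.

### B. Forward market with uncertain supply

The market uses the basic model with constant day-ahead and real-time prices $c^{da},c^{rt}>0$. The renewable profile $\mathbf R$ takes finitely many values in $\mathbb Z_+^T$. By Fact 1, the cost of a finite list of contracts $\mathbf h$ is $C(\mathbf D(\mathbf h))$, where
$$C(\mathbf D)=\min_{\mathbf y\in\mathcal Y}\ \big\{c^{da}|\mathbf y|+c^{rt}\,\mathbb E\,\sigma(\mathbf D,\mathbf R+\mathbf y)\big\}.\tag{2}$$
The set $\mathcal Y$ of day-ahead purchases is $\mathbb Z_+^T$ as in [1], or $\mathbb R_+^T$, or $\{\mathbf 0\}$.

Consumer $i$ has utility $U_i$ on $\{0,\dots,T\}$, with $U_i(0)=0$. Prices $\pi$, with $\pi(0)=0$, and a profile $\mathbf h$ form an *$\varepsilon$-equilibrium* if:

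1. each $h_i$ maximizes $U_i-\pi$;
2. no finite list of contracts gives the supplier a profit above $\sum_i\pi(h_i)-C(\mathbf D(\mathbf h))+\varepsilon$.

Adding these conditions shows that $\mathbf h$ maximizes the welfare $\sum_iU_i(h_i)-C(\mathbf D(\mathbf h))$ to within $\varepsilon$. Thus a $0$-equilibrium is an efficient competitive equilibrium.

**Problem 2.** When does a competitive equilibrium exist for the cost (2)?

## III. Supplemental Power Purchases at Time-Varying Prices

### A. The regret bound

The *flexibility* of load $i$ is $q_i=\min(h_i,T_i-h_i)$. A load with $q_i=0$ has a fixed schedule. It counts in $x_t$ and is otherwise ignored. Any other load is *short* if $h_i\le T_i/2$ and *long* otherwise. Put
$$\ell=\underline c/\bar c,\qquad k_i=\frac{T_i}{q_i}-1\ge1,\qquad \psi_k(z)=\max_{0\le s\le z}s\Big(1-\frac sk\Big)^k\quad(0\le z\le k).$$
The maximum is attained at $s=\min\{z,k/(k+1)\}$. Define
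$$\gamma_i(k)=\begin{cases}\psi_k(1-\ell)&\text{if $i$ is short},\\ \psi_k\big(k(1-\ell^{1/k})\big)&\text{if $i$ is long},\end{cases}\qquad B=\bar c\sum_i m_iq_i\,\gamma_i(k_i).$$

**Theorem 1** (Regret).

(a) For arbitrary ratings and arrival times and a common deadline, the deterministic policy of Definition 1 serves every load and has regret at most $B$.

(b) If the windows $W_i$ are arbitrary sets of slots, with $T_i=|W_i|$, a deterministic causal policy has regret at most $\bar c\sum_i m_iq_i(1-q_i/T_i)^{T_i/q_i}$.

(c) In the basic model, a deterministic causal on/off policy has regret at most $B+T(\bar c-\underline c)$.

*Proof.* See Appendix B.

When $\underline c=\bar c$, the bounds in (a) and (c) are zero. This is the oracle optimality of [1, Theorem 3].

### B. The policy

From here through Appendix D, prices are measured in units of $\bar c$, so that $c_t\in[\ell,1]$. Theorem statements and Example 1 retain the original units.

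The *activity* of a load is $a_t=A(i,t)$ if it is short and $a_t=1-A(i,t)$ if it is long. In both cases the activities over its window must sum to $q_i$.

**Definition 1** (Priced LLF). For each load, dropping the index $i$, let $\gamma=\gamma_i(k_i)$ and
$$b=\gamma,\ \ w=\ell\quad\text{(short)},\qquad b=\max(\gamma,\ell),\ \ w=1-\gamma/b\quad\text{(long)}.$$
The load keeps a remaining activity $Q$, initially $q$, and a shadow duration $H$, initially $h$. It also keeps a list of $q$ numbers, initially all $b$. Let $\mu$ be the least entry of the list.

In slot $t$, a trial price $\hat v\in[\ell,c_t]$ and a level $\lambda\in[0,T-t]$ determine, for each load present,
$$L=\min\{1,(H-\lambda)^+\},\qquad(\hat u,\eta)=\begin{cases}(1-\hat v,\ L)&\text{(short)},\\(\hat v,\ 1-L)&\text{(long)}.\end{cases}$$
Set $\rho=1$ if $\hat u\le\mu$, and $\rho=\mu/\hat u$ otherwise. The activity is
$$a=\max\{1-\rho(1-w\eta),\ Q-(T-t)\}.\tag{3}$$

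The supplier starts from $(\hat v,\lambda)=(c_t,T-t)$ and moves continuously in two stages:

1. lower $\hat v$ to $\ell$;
2. then lower $\lambda$ to $0$.

It stops as soon as $x_t\ge p_t$, or at the end of stage 2, and uses the resulting allocation. Each load then replaces $Q$ by $Q-a$, replaces $H$ by $H-L$, and replaces one list entry $\mu$ by $\max(\mu,\hat u)$.

The quantities $L$ form a shadow LLF schedule, since they favor the longest remaining durations. The factor $\rho$ adds activity when the price improves on an entry of the list.

### C. Optimality

**Theorem 2** (Lower bounds). Let $W_i=[T]$ for all $i$, and let some $q_i$ be positive.

(a) For every demand profile,
$$\mathcal R^*\ge\bar c\max_{\ell\le c\le1}c(1-c)\sum_im_iq_i,\qquad\text{and}\qquad B\le\min\{4/e,\ 1/\ell\}\,\mathcal R^*.$$

(b) Suppose the loads are all short or all long, and let $j=\lfloor T/\max_iq_i\rfloor-1$. Then $\mathcal R^*\ge\bar c\sum_im_iq_i\gamma_i(j)$.

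(c) If all loads have duration $h$ and $\min(h,T-h)$ divides $T$, then $\mathcal R^*=B$.

The lower bounds also hold in the basic model.

*Proof.* See Appendix C.

For fixed $\ell<1$, the function $\gamma_i(k)$ has a positive limit as $k\to\infty$. So in case (b) the policy is asymptotically optimal as $T/\max_iq_i\to\infty$, even with unequal durations. For short loads the limiting regret per unit of demand is $(\bar c-\underline c)e^{\underline c/\bar c-1}$.

**Example 1.** Take $T=24$, a common window, all durations equal to $8$, and prices between 20 and 100 per unit. The minimax regret is exactly $800/27\approx29.6$ per unit of demand. The policy of Fact 1 loses 80 per unit if there is no renewable supply and the price rises from 20 to 100 after slot 16.

**Theorem 3** (Two price levels). In the basic model with $c_t\in\{\underline c,\bar c\}$, the least regret of a randomized causal policy is, for every demand profile,
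$$\frac{\underline c(\bar c-\underline c)}{\bar c}\sum_i\min(h_i,T-h_i).$$

*Proof.* See Appendix D.

**Remark 1.** A competitive ratio would be uninformative here. Take $T=2$, one load with $m=h=1$, and $p_1=0$, $c_1=\underline c>0$. Any purchase in slot 1 gives an infinite ratio when $p_2=1$. Hence no policy beats the ratio $\bar c/\underline c$, which Fact 1 already attains.

## IV. Forward Market under Uncertain Supply

**Theorem 4** (Competitive equilibrium). Let there be finitely many consumers, each with its own utility with non-increasing increments.

(a) An efficient competitive equilibrium exists if $\mathcal Y=\{\mathbf 0\}$, if $c^{da}\ge c^{rt}$, or if the values of $\mathbf R$ are totally ordered coordinatewise.

(b) Without these conditions, an $\varepsilon$-equilibrium exists with $\varepsilon=c^{rt}/2$ for $\mathcal Y=\mathbb R_+^T$, and with $\varepsilon=c^{rt}/2+Tc^{da}$ for $\mathcal Y=\mathbb Z_+^T$.

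(c) For either choice of $\mathcal Y$ in (b), a competitive equilibrium can fail to exist. For $\mathcal Y=\mathbb Z_+^T$ it can fail with identical consumers and $N>\sum_tR_t$ in every scenario.

*Proof.* See Appendix E.

**Remark 2.** A known supply is a single scenario. Part (a) therefore contains the existence statement of [1, Theorem 6(b)], without identical consumers or a lower bound on $N$. Part (c) shows that this statement does not extend to the cost (2) in general. With divisible day-ahead energy, however, the supplier's forgone profit is at most half the real-time price of one kW-slot, whatever $N$ and $T$ are.

## V. Conclusions and Future Work

We bounded the value of foresight under time-varying prices by an explicit sum over the loads. For a common window, the bound is optimal within $4/e$, and it is exact in the cases of Theorem 2(c). We also showed that supply uncertainty alone does not destroy equilibrium for concave utilities, while uncertainty combined with day-ahead purchases can.

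We have not determined the exact minimax regret of a general demand profile with an interval of prices. Equilibrium under uncertainty with convex utilities also remains open.

## Appendix

### A. Preliminary Results

Fix an input, and let the subscript $t$ denote the values used by Definition 1 in slot $t$. Call a slot *priced* if the search stops during stage 1, endpoints included. Define a set $Z$ backwards in time. With $n_t=|Z\cap\{t,\dots,T\}|$, put $t\in Z$ exactly when $t$ is not priced and $\lambda_t\le n_{t+1}$. The set $Z$ is used only in the analysis.

A priced slot has $\lambda_t=T-t\ge n_{t+1}$. Hence
$$t\in Z\ \Rightarrow\ \lambda_t\le n_{t+1}\text{ and }\hat v_t=\ell,\qquad t\notin Z\ \Rightarrow\ \lambda_t\ge n_{t+1}.\tag{4}$$

In the next three lemmas we fix a load, and all sums and vectors range over its window $W$. The first lemma is a dual form of the known optimality of LLF [1], [5].

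**Lemma 1.** We have $\sum_tL_t=h$ and $\sum_{t\in Z}L_t=\min(h,|Z\cap W|)$.

*Proof.* Since $0\le H_{t+1}\le\max(H_t-1,\lambda_t)$, induction gives $H_{t+1}\le T-t$. So $H_{T+1}=0$, which is the first claim.

For the second, we show by backward induction that $\sum_{\tau\in Z,\,\tau\ge t}L_\tau=\min(H_t,n_t)$. This holds at $T+1$. Write $n=n_{t+1}$.

If $t\in Z$, the sum is $L_t+\min(H_t-L_t,n)=\min(H_t,n+L_t)$. Either $L_t=1$, or $H_t-L_t\le\lambda_t\le n$ by (4). In both cases the sum equals $\min(H_t,n+1)$.

If $t\notin Z$, the sum is $\min(H_t-L_t,n)$. Either $L_t=0$, or $H_t-L_t\ge\lambda_t\ge n$ by (4). In both cases it equals $\min(H_t,n)$. ∎

It follows that $\sum_t\eta_t=q$ and $\sum_t(1-\eta_t)=kq$, where $k=k_i$. Moreover,
$$\sum_{t\in Z}\eta_t=\min(q,|Z\cap W|)\ \ \text{(short)},\qquad\sum_{t\notin Z}\eta_t=\min(q,|W\setminus Z|)\ \ \text{(long)}.\tag{5}$$

Let $a^0_t=1-\rho_t(1-w\eta_t)\in[0,1]$ be the first term in (3).

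**Lemma 2** (Budget). We have $\sum_ta^0_t\le q$. Consequently $a_t\in[0,1]$ and $\sum_ta_t=q$.

*Proof.* If $\ell=1$, then $w=1$ and $\rho_t=1$, so $a^0_t=\eta_t$ and the inequality holds. Let $\ell<1$, so that $\gamma>0$ and $w<1$.

We first check that
$$\psi_k(1-w)\le\gamma.\tag{6}$$
For a short load this is an equality. For a long load put $z=k(1-\ell^{1/k})$. If $z\ge k/(k+1)$, then $\gamma$ is the largest value of $\psi_k$. Otherwise $\gamma=z\ell<\ell$, so $b=\ell$ and $1-w=z$. This proves (6).

Let $\bar u=1-\ell$ for a short load and $\bar u=1$ for a long load. In both cases $(1-w)b/\bar u=\gamma$. List entries never exceed $\bar u$, and slot $t$ divides their product by $\rho_t$. Therefore $\prod_t\rho_t\ge(b/\bar u)^q$. Set
$$\alpha=\prod_t\rho_t^{(1-\eta_t)/(kq)},\qquad s=(1-w)\prod_t\rho_t^{\eta_t/q}\in(0,1-w].$$
By (6),
$$s\alpha^k=(1-w)\Big(\prod_t\rho_t\Big)^{1/q}\ge\gamma\ge s(1-s/k)^k,$$
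so $k\alpha+s\ge k$. The weighted arithmetic–geometric mean inequality now gives
$$\sum_t(1-a_t^0)=\sum_t(1-\eta_t)\rho_t+(1-w)\sum_t\eta_t\rho_t\ge kq\alpha+qs\ge kq.$$
Since $|W|=(k+1)q$, this is the stated inequality.

Rule (3) ensures $Q_{t+1}\le T-t$. Together with $q\le|W|$, this gives $a_t\le1$ and $Q_{T+1}\le0$. If $a_t=a^0_t$ throughout, the inequality just proved gives $Q_{T+1}\ge0$. Otherwise $Q_{t+1}=T-t$ for some $t$. All later activities then equal $1$, and again $Q_{T+1}=0$. ∎

Define *settlement prices* by $v_t=0$ on $Z$ and $v_t=\hat v_t$ elsewhere. Put $u_t=1-v_t$ for a short load and $u_t=v_t$ for a long load.

**Lemma 3** (Value). We have $\mathrm{Top}_q(\mathbf u)-\sum_tu_ta_t\le q\gamma$.

*Proof.* Since $u_t\ge0$ and $a_t\ge a^0_t$, it suffices to prove this for $a^0$. The list always holds the $q$ largest numbers among $q$ copies of $b$ and the values $\hat u_t$ seen so far. Its sum rises by $\hat u_t(1-\rho_t)$ in slot $t$. Hence
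$$G:=\sum_t\hat u_t(1-\rho_t)=\mathrm{Top}_q\big((\hat{\mathbf u}-b)^+\big).$$

*Short load.* Off $Z$ we have $u_t=\hat u_t$, so $u_ta^0_t\ge\hat u_t(1-\rho_t)$. On $Z$ we have $u_t=1$ and $\hat u_t=1-\ell$, so
$$u_ta^0_t=\ell\eta_t+(1-\ell\eta_t)(1-\rho_t)\ge\ell\eta_t+\hat u_t(1-\rho_t).$$
With $n=\min(q,|Z\cap W|)$, equation (5) gives $\sum_tu_ta^0_t\ge G+\ell n$. Also $\mathrm{Top}_q(\mathbf u)\le\mathrm{Top}_q(\hat{\mathbf u})+\ell n\le qb+G+\ell n$. The difference is at most $qb=q\gamma$.

*Long load.* On $Z$ we have $u_t=0$ and $\hat u_t=\ell\le b$, so $\rho_t=1$. Off $Z$ we have $u_t=\hat u_t$ and $\hat u_t\rho_t=\min(\hat u_t,\mu_t)\ge\ell$. Thus, off $Z$,
$$u_ta^0_t\ge\hat u_t(1-\rho_t)+w\ell\eta_t.$$
Here $w\ell=b-\gamma$, whether $b=\ell$ or $b=\gamma$. With $n=\min(q,|W\setminus Z|)$, equation (5) gives $\sum_tu_ta^0_t\ge G+(b-\gamma)n$. Also $\mathrm{Top}_q(\mathbf u)\le G+bn$. The difference is at most $\gamma n\le q\gamma$. ∎

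### B. Proof of Theorem 1

**Part (a).** The allocation is feasible by Lemma 2. The total $x_t$ varies continuously during the search, so each slot ends in one of three ways:

- $x_t=p_t$;
- $x_t>p_t$, in which case the search stopped at once and $v_t=c_t$;
- $x_t<p_t$, in which case the slot is not priced and $\lambda_t=0$, so $t\in Z$ and $v_t=0$.

In every case $c_t(x_t-p_t)^+=v_t(x_t-p_t)$. Since $0\le v_t\le c_t$, any other allocation, marked by a star, has $c_t(x^*_t-p_t)^+\ge v_t(x^*_t-p_t)$. The difference in cost is therefore at most
$$\sum_tv_t(x_t-x^*_t)=\sum_im_i\sum_{t\in W_i}u_{it}(a^*_{it}-a_{it}).$$
The equality uses the fact that both activities of load $i$ sum to $q_i$. Finally $\sum_tu_{it}a^*_{it}\le\mathrm{Top}_{q_i}(\mathbf u_i)$, so Lemma 3 gives the bound.

**Part (b).** Run the policy with $\ell=0$, which is valid for all prices in $[0,1]$. Then $w=0$ for every load, so the shadow schedule has no effect and stage 2 can be omitted. In (3), replace $T-t$ by the number of later slots in $W_i$.

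Take $Z=\emptyset$ and $\eta_t=q_i/T_i$. Then (5) and the two sums preceding it hold, so Lemmas 2 and 3 apply. A slot with $x_t<p_t$ has $v_t=\hat v_t=0$, so the argument of part (a) applies too. At $\ell=0$ we have $\gamma_i(k_i)=(1-q_i/T_i)^{T_i/q_i}$.

**Part (c).** Simulate Definition 1 to obtain $x_t$. Put $z_t=\max(p_t,\lfloor x_t\rfloor)$ and $\epsilon_t=(x_t-z_t)^+<1$. Then $(x_t-p_t)^+=z_t-p_t+\epsilon_t$.

Run the policy of Fact 1 on the supply $\mathbf z$. Its purchases beyond $\mathbf z$ total $\sigma(\mathbf D,\mathbf z)$. This is at most $\sum_t\epsilon_t$, by the observation after (1). The true cost is therefore at most
$$\sum_tc_t(z_t-p_t)+\sum_t\epsilon_t\le\sum_tc_t(x_t-p_t)^++T(1-\ell).\qquad∎$$

### C. Proof of Theorem 2

The case $\ell=1$ is trivial, so let $\ell<1$. Let $(v_t)$ be a martingale with values in $\{0\}\cup[\ell,1]$. When $v_t>0$, present $c_t=v_t$ and $p_t=0$. When $v_t=0$, present $c_t=1$ and $p_t=\sum_im_i$. Every allocation then costs $\sum_tv_tx_t$.

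Define $\mathbf u_i$ from $\mathbf v$ as in Appendix A. It is also a martingale, so every causal policy has
$$\mathbb E\sum_tu_{it}a_{it}=\mathbb E\Big[u_{iT}\sum_ta_{it}\Big]=q_i\,\mathbb Eu_{i1}.$$
Suppose $\mathbf v$ is constant on blocks of length at least $\max_iq_i$. An on/off oracle then attains $q_i\max_tu_{it}$ for each load, and
$$\mathcal R^*\ge\sum_im_iq_i\,\mathbb E\big[\max_tu_{it}-u_{i1}\big].\tag{7}$$

**Part (a).** Let $v_t=c\in[\ell,1]$ in the first $\lfloor T/2\rfloor$ slots. In the remaining slots let it be $1$ with probability $c$, and $0$ otherwise. Each expectation in (7) equals $c(1-c)$, which proves the lower bound.

Let $\Gamma=\max_{\ell\le c\le1}c(1-c)$. We compare $\gamma_i(k)$ with $\Gamma$. Substituting $c=(1-s/k)^k$ in the long case gives
$$\gamma_i(k)\le\max_{0\le s\le1-\ell}se^{-s}\ \ \text{(short)},\qquad\gamma_i(k)\le\max_{\ell\le c\le1}c\ln(1/c)\ \ \text{(long)}.$$
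Both bounds are at most $1-\ell\le\Gamma/\ell$ when $\ell>0$, and both are at most $1/e$. If $\ell\le1/2$, then $\Gamma=1/4$ and the factor $4/e$ follows. If $\ell>1/2$, use $e^{-s}\le2e^{-1/2}(1-s)$ on $[0,1/2]$ and $\ln(1/c)\le(2\ln2)(1-c)$ on $[1/2,1]$. Both constants are less than $4/e$.

**Part (b).** All loads share one sequence $\mathbf u$. Split $[T]$ into blocks $0,\dots,j$, each of length at least $\max_iq_i$, and choose levels $0<\xi_0\le\dots\le\xi_j=1$. Start $\mathbf u$ at $\xi_0$. On entering block $n$, move from $\xi_{n-1}$ to $\xi_n$ with probability $\xi_{n-1}/\xi_n$, and otherwise to $0$ forever. This is a martingale, and
$$\mathbb E\big[\max_tu_t-u_1\big]=\xi_0\sum_{n=1}^j(1-\xi_{n-1}/\xi_n).\tag{8}$$

Let $s$ attain the maximum defining $\gamma_i(j)$. For short loads take $\xi_n=s(1-s/j)^{j-1-n}\le1-\ell$ for $n<j$. For long loads take $\xi_n=(1-s/j)^{j-n}\ge\ell$. In both cases $v_t\in\{0\}\cup[\ell,1]$, and (8) equals $s(1-s/j)^j=\gamma_i(j)$.

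**Part (c).** Here $j=k_i$ for every load. Combine part (b) with Theorem 1(a). ∎

### D. Proof of Theorem 3

The lower bound is the two-block construction of Appendix C with $c=\ell$.

For the upper bound, let $F(\mathbf x)=\sum_t(x_t-p_t)^+$, and let $G(\mathbf x)$ be the same sum over the slots with $c_t=1$. The cost is $\ell F+(1-\ell)G$.

Fact 1 gives a causal on/off allocation $\mathbf x^0$ that minimizes $F$. Applied with the supply replaced by $N$ in every slot with $c_t<1$, it gives a causal on/off allocation $\mathbf x^1$ that minimizes $G$. The oracle pays at least $\ell F(\mathbf x^0)+(1-\ell)G(\mathbf x^1)$.

Use $\mathbf x^0$ with probability $\ell$, and $\mathbf x^1$ otherwise. The expected excess cost is at most
$$\ell(1-\ell)\big[(F-G)(\mathbf x^1)-(F-G)(\mathbf x^0)\big]\le\ell(1-\ell)\sum_t(x^1_t-x^0_t)^+.$$
There are at most $q_i$ slots in which load $i$ is on in the second allocation and off in the first. The last sum is therefore at most $\sum_iq_i$. ∎

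### E. Proof of Theorem 4

For $\mathbf D\in\mathbb R^T$ and $\theta\in[0,1)$, write $D^\theta_t=\lfloor D_t+\theta\rfloor$. The average of $\mathbf D^\theta$ over $\theta$ is $\mathbf D$.

**Lemma 4.** Let $\Phi:\mathbb R^T\to\mathbb R$ be convex and non-decreasing, with $\int_0^1\Phi(\mathbf D^\theta)\,d\theta\le\Phi(\mathbf D)+\varepsilon$ for all $\mathbf D$. Then the market with cost $\Phi(\mathbf D(\mathbf h))$ has an $\varepsilon$-equilibrium.

*Proof.* Let $\delta_{it}=U_i(t)-U_i(t-1)$. For $z\in[0,1]^{N\times T}$ put $D_t(z)=\sum_i\sum_{\tau\ge t}z_{i\tau}$. Let $z^*$ maximize $\sum_{i,t}\delta_{it}z_{it}-\Phi(\mathbf D(z))$, and write $\mathbf D=\mathbf D(z^*)$.

By the optimality conditions, $\Phi$ has a subgradient $\boldsymbol\nu$ at $\mathbf D$ such that $z^*$ maximizes $\sum_{i,t}(\delta_{it}-\zeta_t)z_{it}$, where $\zeta_t=\nu_1+\dots+\nu_t$. Monotonicity gives $\boldsymbol\nu\ge0$, so $\zeta_t$ is non-decreasing.

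Set $\pi(h)=\zeta_1+\dots+\zeta_h$. Any list of contracts $\mathbf h$ has revenue $\boldsymbol\nu\cdot\mathbf D(\mathbf h)$, so its profit is at most $\Pi=\boldsymbol\nu\cdot\mathbf D-\Phi(\mathbf D)$. By averaging, some $\theta$ satisfies
$$\boldsymbol\nu\cdot\mathbf D^\theta-\Phi(\mathbf D^\theta)\ge\Pi-\varepsilon.$$

The column sum $D_t-D_{t+1}$ of $z^*$ lies between the integers $\#\{i:\delta_{it}>\zeta_t\}$ and $\#\{i:\delta_{it}\ge\zeta_t\}$. So does $D^\theta_t-D^\theta_{t+1}$, which is its floor or ceiling. Hence there is a $0/1$ matrix $z$ with $\mathbf D(z)=\mathbf D^\theta$ that has ones wherever $\delta_{it}>\zeta_t$ and zeros wherever $\delta_{it}<\zeta_t$.

In row $i$, the difference $\delta_{it}-\zeta_t$ is non-increasing in $t$. It vanishes on an interval, possibly empty. On that interval $\zeta_t$ is constant, since it is non-decreasing and equals the non-increasing $\delta_{it}$. Move the ones in this interval to its left end.

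Row $i$ now consists of $h_i$ ones followed by zeros, and $h_i$ maximizes $U_i-\pi$. The moves preserve the revenue $\sum_{i,t}\zeta_tz_{it}$ and do not increase any $D_t(z)$. The profit of $\mathbf h$ is therefore at least $\Pi-\varepsilon$. ∎

**Part (a).** For integer $\mathbf r$, equation (1) gives $\sigma(\mathbf D^\theta,\mathbf r)=\lfloor\sigma(\mathbf D,\mathbf r)+\theta\rfloor$. Every non-negative combination of such functions $\sigma(\cdot,\mathbf r)$ thus satisfies Lemma 4 with $\varepsilon=0$. It suffices to show that $C$ agrees with one such combination on all lists of contracts. We use
$$\sigma(\mathbf D,\mathbf r+\mathbf y)\ge\sigma(\mathbf D,\mathbf r)-|\mathbf y|.\tag{9}$$
If $\mathcal Y=\{\mathbf 0\}$ or $c^{da}\ge c^{rt}$, then $\mathbf y=\mathbf 0$ is optimal and $C(\mathbf D)=c^{rt}\mathbb E\sigma(\mathbf D,\mathbf R)$.

Otherwise, let the scenarios be $\mathbf r^1\le\mathbf r^2\le\cdots$, with probabilities $f_j$, and put $\sigma_j=\sigma(\mathbf D,\mathbf r^j)$. Let $J$ be the first index with $c^{rt}(f_1+\dots+f_J)\ge c^{da}$. Set $\omega_j=c^{rt}f_j$ for $j<J$, and $\omega_J=c^{da}-\sum_{j<J}\omega_j\in(0,c^{rt}f_J]$. These weights do not depend on $\mathbf D$. By (9), every $\mathbf y$ costs at least
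$$\sum_{j\le J}\omega_j\big(|\mathbf y|+\sigma(\mathbf D,\mathbf r^j+\mathbf y)\big)\ge\sum_{j\le J}\omega_j\sigma_j.$$

To attain this value, use Fact 1 to choose an integer $\mathbf y$ with $|\mathbf y|=\sigma_J$ and $\sigma(\mathbf D,\mathbf r^J+\mathbf y)=0$. Scenarios $j\ge J$ then have no shortfall.

The function $g(S)=\sum_i(h_i-T+|S|)^+=D_{T+1-|S|}$ is convex in $|S|$, hence supermodular. Let $S$ attain $\sigma_J$ in (1). Then $y(S)=|\mathbf y|$ and $g(S)=(r^J+y)(S)$. For any $S'$,
$$g(S')\le g(S\cup S')+g(S\cap S')-g(S)\le g(S\cup S')-(r^J+y)(S\setminus S').$$
For $j<J$ we have $\mathbf r^j\le\mathbf r^J$, so
$$g(S')-(r^j+y)(S')\le g(S\cup S')-(r^j+y)(S\cup S')\le\sigma_j-\sigma_J.$$
The cost of $\mathbf y$ is thus at most $c^{da}\sigma_J+\sum_{j<J}\omega_j(\sigma_j-\sigma_J)=\sum_{j\le J}\omega_j\sigma_j$.

**Part (b).** For $\mathcal Y=\mathbb R^T_+$, the function $C$ is non-decreasing, and it is convex because $\sigma$ is jointly convex. Also $\sigma(\mathbf D^\theta,\mathbf p)\le\sigma(\mathbf D,\mathbf p)+\theta$ for every real $\mathbf p$. So Lemma 4 applies with $\varepsilon=c^{rt}/2$.

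Rounding $\mathbf y$ up shows that the cost for $\mathcal Y=\mathbb Z^T_+$ exceeds this cost by an amount in $[0,Tc^{da}]$. The same prices and profile give the second claim.

**Part (c).** Let $\mathbf R$ be a uniformly random unit vector, with $c^{da}=1$ and $c^{rt}=T$. Moving the real-time purchases of every scenario into $\mathbf y$ does not raise the cost. Hence $C$ is the least $|\mathbf y|$, over $\mathbf y\in\mathcal Y$, such that
$$y(S)\ge g(S)\ \text{ for all }S\ne[T],\qquad|\mathbf y|\ge g([T])-1.$$

*Integer purchases.* Take $T=4$ and two consumers with $U(h)=7\min(h,3)$. For the list $(3,3)$, every three coordinates of $\mathbf y$ must sum to at least $4$. So $|\mathbf y|\ge6$, and $(2,2,1,1)$ attains this. In the same way, $(3,4)$ and $(4,4)$ cost at least $7$. Every other profile has utility at most $35$. Thus $(3,3)$, with welfare $36$, is the only efficient profile.

The list $(3,3,3)$ costs at most $8$, using $\mathbf y=(2,2,2,2)$. An equilibrium would require both $2\pi(3)-6\ge0$ and $2\pi(3)-6\ge3\pi(3)-8$, which is impossible.

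*Divisible purchases.* Take $T=3$. By symmetry and convexity $\mathbf y$ may be taken constant, so $C=\max\{3D_3,\ \tfrac32D_2,\ D_1-1\}$. Let $U_1(h)=7\min(h,2)$ and $U_2(h)=\tfrac12\min(h,1)$. The efficient profiles are $(2,0)$ and $(2,1)$, with costs $\tfrac32$ and $2$.

Equilibrium prices support every efficient profile, because the agents' optimality inequalities sum to an equality. Both lists would therefore maximize profit. But the lists $(1)$ and $(2,2)$ have the same combined revenue and combined cost $0+3<\tfrac72$. This is a contradiction. ∎
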